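# SHARP LIMITS OF THE POLYMATROIDAL NETWORK FLOW MODEL BEYOND INTERSECTING FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lawler showed that the integrality and max-flow min-cut theorems for polymatroidal networks survive when the capacities at each node are submodular only on an intersecting family of arc sets. He admitted crossing families only when the total flow on the arcs concerned is prescribed. We determine the cost of dropping this proviso, for nonnegative integer capacities and no lower bounds. With crossing families the worst-case ratio of real to integral maximum flow is exactly 2. A 2-approximation can be computed in polynomial time when the constraints are listed explicitly, and every smaller constant factor is NP-hard. More generally, suppose submodularity is required only of intersecting pairs whose union omits at least $r$ arcs. Then the integrality gap, the ratio of minimum cut to maximum integral flow, and the approximation threshold all equal $r+1$. For crossing families we also obtain the sharp factor $1+1/\gamma$ when submodularity holds for intersecting sets of capacity below $\gamma$, and a sharp max-flow min-cut theorem with factor $3/2$ for real flows, in which cuts are valued by exact local maxima.

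## 1. INTRODUCTION

Submodular constraints are commonly imposed on three kinds of set families: ring families, intersecting families and crossing families. In much of polyhedral combinatorics the choice is a matter of convenience. FRANK [7] and FUJISHIGE [9] showed how to reduce the weakest of the three notions to the strongest, and the theorem of EDMONDS & GILES [5] holds for all three.

The polymatroidal flow model of LAWLER & MARTEL [13] and HASSIN [11] is an exception. LAWLER [12] extended it to intersecting families. He noted that crossing families can also be used, provided that the total flow on the underlying set of arcs is fixed in advance. In a maximum flow problem, however, the amount passing through a node is one of the unknowns. It is therefore natural to ask how much of the theory remains without the proviso.

Some loss is unavoidable. The three inequalities $x_i+x_j\le 1$ on three arcs form a crossing system with a half-integral vertex. This system appears in the work of ABDI, CORNUÉJOLS & ZAMBELLI [1], which is the closest to ours. They intersect two crossing submodular flow systems, show that finding an integral solution is NP-hard, and give sufficient conditions for one to exist. Conflicts between pairs of arcs were studied by PFERSCHY & SCHAUER [14], and conflicts at the nodes of a transportation problem by FICKER, SPIEKSMA & WOEGINGER [6]. SHEPHERD & VETTA [15] proved inapproximability results for confluent and priority flows. The flow-cut gaps of CHEKURI et al. [2] arise from having several commodities, with polymatroids at all nodes. We know of no earlier determination of the gap or the approximation threshold for crossing constraints.

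In this paper we place intersecting and crossing families at positions $r=0$ and $r=1$ of a sequence of successively weaker hypotheses. Throughout, capacities are nonnegative integers and there are no lower bounds other than zero. Our algorithms assume that the constraints are listed explicitly. We first show that at position $r$ a single polymatroidal flow computation yields an integral flow within a factor $r+1$ of the minimum cut. We then give finer bounds for crossing families.

The main result is a construction showing that the factor $r+1$ cannot be improved. It yields acyclic networks with integrality gap arbitrarily close to $r+1$. Combined with a theorem of DINUR, GURUSWAMI, KHOT & REGEV [3], it shows that every smaller constant factor is NP-hard. In particular, Lawler's exact theory degrades by a full factor of two as soon as we allow nodes with three entering arcs $a,b_1,b_2$ subject to

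$$x(a)+x(b_1)\le 1,\qquad x(a)+x(b_2)\le 1 .$$

As an application, we find that arbitrary set capacities on at most $\Delta\ge3$ arcs entering or leaving a node have approximation threshold exactly $\Delta-1$.

## 2. SOME PRELIMINARIES

Let $E$ be a finite set of arcs. A *system* on $E$ is a pair $(C,c)$, where $C$ is a family of nonempty sets with union $E$, and $c$ assigns a nonnegative integer capacity to each member. (The condition on the union can be met by adding singletons of large capacity.) Put

$$Q=\{x\in\mathbb R^E_+ \mid x(Y)\le c(Y)\text{ for }Y\in C\}.$$

A member $Y$ is *tight* for $x$ if $x(Y)=c(Y)$. For $X\subseteq E$, let $d(X)$ be the least total capacity of a collection of members whose union contains $X$. Then $x(X)\le d(X)$ for all $x\in Q$.

Two members $X,Y$ with $X\cap Y\neq\emptyset$ form a *good pair* if $X\cup Y$ and $X\cap Y$ belong to $C$ and

$$c(X)+c(Y)\ge c(X\cup Y)+c(X\cap Y).$$

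Otherwise they form a *bad pair*. Nested members always form a good pair.

The system has *order* $r$ if the union of each bad pair omits fewer than $r$ arcs of $E$. Thus order 0 means an intersecting family, order 1 means a crossing family, and order $r$ implies order $r+1$. The *level* of the system is the minimum of $\max\{c(X),c(Y)\}$ over all bad pairs, or $\infty$ if there are none.

If a good pair is tight for $x\in Q$, then

$$x(X\cup Y)+x(X\cap Y)=c(X)+c(Y)\ge c(X\cup Y)+c(X\cap Y),$$

so its union is tight. Hence:

(2.1) *If no two tight members form a bad pair, the maximal tight members are pairwise disjoint.*

Following EDMONDS [4], a *polymatroid* is a nonempty compact set $P\subseteq\mathbb R^E_+$, closed downward, such that for each $y\ge0$ all maximal vectors of $\{x\in P\mid x\le y\}$ have the same sum. Its rank function $\rho(X)=\max\{x(X)\mid x\in P\}$ is monotone and submodular, and $P$ consists of the $x\ge0$ with $x(X)\le\rho(X)$ for all $X$. We call $P$ *integral* if $\rho$ is integer-valued.

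The next lemma is Edmonds' argument in the form we need. In it, a set may be listed more than once, with different capacities.

**LEMMA 2.1.** *Suppose that for each $x\in Q$ the union of the tight members is a union of pairwise disjoint tight members. Then $Q$ is an integral polymatroid with rank function $d$.*

PROOF. Let $x$ be maximal in $Q$ subject to $x\le y$, and let $X$ be the union of its tight members. Then $x=y$ outside $X$, and $x(X)\ge d(X)$ by hypothesis. Any $x'\in Q$ with $x'\le y$ satisfies

$$x'(E)\le d(X)+y(E-X)\le x(E).$$

So $Q$ is a polymatroid. Now take $y$ very large on a set $Z$ and zero elsewhere. Then $Z\subseteq X$ and $x(Z)=x(E)\ge d(X)\ge d(Z)$. Hence the rank of $Z$ is $d(Z)$. □

Lawler's proviso rests on the following known theorem.

**THEOREM 2.2** (Slice theorem [7,8,9])
*Let $(C,c)$ have order 1, and let $k$ be a real number such that $z(E)=k$ for some $z\in Q$. Then*

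$$P_k=\{y\ge0\mid y\le z\text{ for some }z\in Q\text{ with }z(E)=k\}$$

*is a polymatroid contained in $Q$. It is integral if $k$ is an integer.*

A *network* is a loopless directed multigraph with a source $s$, which no arc enters, and a sink $t$, which no arc leaves. As in [12], $A_i^+$ and $A_i^-$ are the sets of arcs entering and leaving node $i$. We call the nonempty sets among these the *sides*. Each side carries a system, and the network has order $r$ if all its systems do.

A flow is *feasible* if it is conserved at all nodes other than $s,t$ and its restriction to each side lies in the corresponding polytope $Q$. Let $\nu$ be the maximum value of a feasible integral flow, and $\nu^*$ that of a feasible real flow.

A *cut* $(S,T,L,U)$ consists of a partition of the nodes with $s\in S$ and $t\in T$, together with a partition of the arcs from $S$ to $T$ into $L$ and $U$. Its capacity is

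$$\sum_{i\in S}d_i^-(A_i^-\cap U)+\sum_{j\in T}d_j^+(A_j^+\cap L).\tag{2.2}$$

Let $\tau$ be the minimum capacity of a cut. Clearly $\nu\le\nu^*\le\tau$.

**THEOREM 2.3** (Polymatroidal flow theorem [5,11,13])
*Suppose each side is constrained by a polymatroid. Then the maximum value of a flow equals the minimum of (2.2), with the rank functions in place of the functions $d$. If the polymatroids are integral, the polytope of feasible flows has integral vertices.*

By (2.1) and Lemma 2.1, a network of order 0 therefore has $\nu=\nu^*=\tau$. This is the case treated by Lawler.

## 3. A MAX-FLOW MIN-CUT THEOREM FOR ORDER $r$

A bad pair covers nearly all of its side. We can therefore override it by a chain of new constraints at little cost.

**LEMMA 3.1.** *If $(C,c)$ has order $r$, then $Q$ contains an integral polymatroid $P$ whose rank function satisfies $d\le(r+1)\rho$. It is obtained by adding at most $|C|$ constraints.*

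PROOF. If there is no bad pair, take $P=Q$. Otherwise let $\gamma$ be the level, and let $\Lambda$ be the set of capacities of members that are at least $\gamma$. For $\lambda\in\Lambda$, let $E_\lambda$ be the union of all members of capacity at most $\lambda$. Define $P$ by adding the *new* constraints

$$x(E_\lambda)\le\lambda\qquad(\lambda\in\Lambda).$$

Let $x\in P$. If an old member of capacity $\lambda\ge\gamma$ is tight, then so is the new constraint for $\lambda$, since that member lies in $E_\lambda$. There are two cases.

If no new constraint is tight, then all tight members have capacity below $\gamma$. No two of them form a bad pair, and (2.1) applies.

If some new constraint is tight, take the largest such $\lambda$. Every tight old member has capacity at most $\lambda$. Hence the tight set $E_\lambda$ contains all tight sets, old and new.

By Lemma 2.1, $P$ is an integral polymatroid, and $\rho(X)$ is the least cost of covering $X$ by old and new sets.

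Now fix a bad pair whose members have capacity at most $\gamma$. It covers all but at most $r-1$ arcs of $E_\lambda$. Each remaining arc of $E_\lambda$ lies in an old member of capacity at most $\lambda$. Thus

$$d(E_\lambda)\le 2\gamma+(r-1)\lambda\le(r+1)\lambda.$$

Replacing each new set in a cheapest cover of $X$ in this way gives $d(X)\le(r+1)\rho(X)$. □

**THEOREM 3.2** (Approximate max-flow min-cut theorem)
*In a network of order $r$,*

$$\nu\le\nu^*\le\tau\le(r+1)\nu .$$

*Moreover,*

(i) *for each feasible flow $x$, the flow $x/(r+1)$ is a convex combination of feasible integral flows;*

(ii) *if the constraints are listed explicitly, a feasible integral flow of value at least $\tau/(r+1)$ can be found in polynomial time.*

PROOF. Replace each $Q$ by the polymatroid of Lemma 3.1. Every cut retains at least a fraction $1/(r+1)$ of its capacity, so Theorem 2.3 gives an integral flow of value at least $\tau/(r+1)$.

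For (i), on each side $x(X)\le d(X)\le(r+1)\rho(X)$ for all $X$. Thus $x/(r+1)$ lies in the new flow polytope, whose vertices are integral.

For (ii), the levels can be computed by inspecting all pairs of members. The new flow polytope then has an explicit description of polynomial size, and we find an optimal vertex. □

## 4. FINER BOUNDS FOR CROSSING FAMILIES

In a network of order 1 with only the two nodes $s,t$, little is lost. Scaling a maximum flow to the value $\lfloor\nu^*\rfloor$ and applying Theorems 2.2 and 2.3 gives $\nu=\lfloor\nu^*\rfloor$. In a larger network the totals on different sides need not become integral simultaneously. We can, however, round them separately.

**THEOREM 4.1** (Rounding theorem)
*Let a network have order 1.*

(i) *If all its systems have level at least $\gamma$, where $\gamma$ is a positive integer, then $\nu^*\le(1+1/\gamma)\nu$. For explicitly listed constraints, a feasible integral flow of value at least $\gamma\nu^*/(\gamma+1)$ can be found in polynomial time.*

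(ii) *There is an integral flow of value at least $\nu^*$ that exceeds no capacity by more than one.*

PROOF. Let $x$ be a maximum real flow.

(i) Put $y=\gamma x/(\gamma+1)$. Consider a side $E$, and write $k=x(E)$. We find an integral polymatroid inside $Q$ that contains the restriction of $y$.

If $y(E)\le\gamma$, add to the system the constraint that the total on $E$ be at most $\gamma$. For any vector of the resulting polytope, either $E$ is tight, or all tight members have capacity below $\gamma$ and (2.1) applies. By Lemma 2.1 this polytope is an integral polymatroid.

If $y(E)>\gamma$, then $k>\gamma+1$, so $y(E)=k-k/(\gamma+1)<\lfloor k\rfloor$. On $E$ we therefore have $y\le(\lfloor k\rfloor/k)x$. Hence $y$ lies in the integral polymatroid $P_{\lfloor k\rfloor}$.

Theorem 2.3 now gives an integral flow of value at least that of $y$. The new flow polytope is a projection of an explicit polytope of polynomial size, using the auxiliary vectors $z$ of Theorem 2.2. An optimal vertex of it can be found by lexicographic linear programming.

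(ii) On a side $E$ with $x(E)=k$, increase one coordinate of $x$ by $\lceil k\rceil-k$. The result has total $\lceil k\rceil$ and is feasible for $(C,c+1)$, which again has order 1. So the restriction of $x$ lies in the integral polymatroid $P_{\lceil k\rceil}$ of that system. Apply Theorem 2.3. □

For real flows one may hope to recover an exact max-flow min-cut theorem by valuing cuts more accurately. The best bound that a side can provide for a set $X$ is

$$d^*(X)=\max\{x(X)\mid x\in Q\}.$$

Let $\tau^*$ be the minimum of (2.2) with $d^*$ in place of $d$. Even this does not give equality.

**THEOREM 4.2** (Max-flow min-cut theorem for real flows)
*In a network of order 1, $\nu^*\le\tau^*\le\frac32\nu^*$. The factor $\frac32$ is attained.*

PROOF. The first inequality is clear. Consider a side $E$, put $K=d^*(E)$, and choose $w\in Q$ with $w(E)=K$.

We claim that each maximal vector $x$ of $Q$ has $x(E)\ge K/2$. Its tight members cover $E$. If two of them form a bad pair $X,Y$, then $X\cup Y=E$ and $K\le c(X)+c(Y)\le2x(E)$. Otherwise, by (2.1), tight members partition $E$ and $K\le x(E)$. This proves the claim.

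Put $k=2K/3$. We show that the rank function of $P_k$ is at least $\frac23d^*$. We may assume $K>0$. Given $X$, choose a maximal $x\in Q$ with $x(X)=d^*(X)$, and let $\mu=x(E)$, so that $K/2\le\mu\le K$.

If $\mu\ge k$, take $z=\theta x$ with $\theta=k/\mu$. If $\mu<k$, take $z=\theta x+(1-\theta)w$ with $\theta=(K-k)/(K-\mu)$. In both cases $z\in Q$, $z(E)=k$ and $\theta\ge\frac23$. Hence $z(X)\ge\frac23d^*(X)$. Theorem 2.3, applied to these polymatroids, gives $\nu^*\ge\frac23\tau^*$.

For equality, join $s$ to $t$ by four arcs $1,2,3,4$. Give capacity 1 to the sets $\{1,2,3\}$, $\{1,2,4\}$ at $s$, and to $\{1,3,4\}$, $\{2,3,4\}$ at $t$. Both systems have order 1. Adding the four constraints gives $\nu^*\le4/3$. On either side $d^*(E)=2$, and $d^*(X)\ge1$ for nonempty $X$. Hence $\tau^*=2$. □

## 5. VALVES AND TRACKS

We now construct the networks that show Theorems 3.2 and 4.1(i) to be sharp. Fix integers $r,\gamma\ge1$ and put $h=r+\gamma$.

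A *valve* is a node entered by a *control arc* $a$ and a set $B$ of $h$ further arcs. Each of these arcs has capacity 1, and in addition

$$x(a)+x(B')\le\gamma\qquad\text{for each }B'\subseteq B\text{ with }|B'|=\gamma.\tag{5.1}$$

The bad pairs are the pairs of distinct sets in (5.1). The union of such a pair contains at least $\gamma+2$ of the $h+1$ entering arcs, so it omits at most $r-1$. Thus the system has order $r$ and level $\gamma$. For $r=\gamma=1$ it is the three-arc node of the introduction.

If $x(a)=0$, all $h$ arcs of $B$ can be used. In an integral flow with $x(a)=1$, at most $\gamma-1$ of them can be used. Hence:

(5.2) *In an integral flow, a valve whose control arc is used receives at most $\gamma$ units in all.*

A *valve network* is an acyclic network in which every arc has capacity 1 and the only other constraints are those of valves. It has order $r$, and all its systems have level at least $\gamma$.

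Let $N$ be a valve network and $M$ a positive integer. Let $H$ be a hypergraph with $W$ vertices and nonempty edges $H_1,\dots,H_m$, where $m\ge1$. We form a valve network $N[H]$ by making the following additions to $N$.

*Hubs.* There are nodes $p_0,p_1,\dots,p_m$. The node $p_0=s$ is the new source, and $p_m$ is the source of $N$. The sink $t$ is that of $N$.

*Valves.* For each $j$ and each vertex $v\in H_j$ there are $M$ valves, said to be at *stage* $j$ on *track* $v$. Each has a control arc from $p_{j-1}$ and an *exit arc* to $p_j$.

*Tracks.* For each vertex $v$, list $s$, then the valves of track $v$ in nondecreasing order of stage, then $t$. Join each node of the list to the next by a *bundle* of $h$ parallel arcs. The bundle entering a valve is its set $B$.

The network is acyclic, since we may order the nodes as $p_0$, stage 1, $p_1$, stage 2, and so on, followed by $N$.

The idea is that flow can reach $N$ only by using a control arc at every stage. In an integral flow, one such use limits the track concerned to $\gamma$ units for the rest of its length. A real flow can be spread so thinly over the control arcs that the tracks are hardly affected.

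Let $\beta(H)$ be the least number of vertices meeting all edges of $H$.

**LEMMA 5.1** (Amplification lemma)
*Let $0<\delta<1$ and $M\ge\nu^*(N)/\delta$. Then*

(a) $\nu(N[H])\le\max\{\,hW,\ hW-r\beta(H)+\nu(N)\,\}$;

(b) $\nu(N[H])\ge h\,(W-\beta(H))+\nu(N)$;

(c) $\nu^*(N[H])\ge h(1-\delta)W+\nu^*(N)$.

PROOF. (a) Take a feasible integral flow. Suppose first that no control arc of some stage $j$ is used. Consider the set consisting of $p_0,\dots,p_{j-1}$ and the valves of stages before $j$. The arcs leaving it are the control arcs of stage $j$ and one bundle of each track. So the value is at most $hW$.

Otherwise, call a track *spoiled* if one of its control arcs is used. The spoiled tracks meet every edge $H_j$, so there are at least $\beta(H)$ of them.

On a spoiled track, consider the last valve whose control arc is used. By (5.2), the bundle leaving it carries at most $\gamma$ units. Later valves of the track receive nothing through their control arcs, so the last bundle also carries at most $\gamma=h-r$ units. The tracks therefore deliver at most $hW-r\beta(H)$ units to $t$. The rest of the flow into $t$ is a feasible integral flow in $N$.

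(b) Let $R$ be a set of $\beta(H)$ vertices meeting all edges. Put flow 1 on all bundle arcs of the tracks outside $R$, and put a maximum integral flow on $N$. For each $j$, choose $v\in R\cap H_j$ and choose $\nu(N)\le M$ of the valves at stage $j$ on track $v$. Put flow 1 on their control and exit arcs. All other arcs carry zero.

Flow is conserved. No valve receives flow through both its control arc and its bundle, so (5.1) holds.

(c) Put flow $1-\delta$ on every bundle arc, and a real flow of value $\varphi=\nu^*(N)$ on $N$. For each $j$, choose any $v\in H_j$. Put $\varphi/M\le\delta$ on the control and exit arcs of all $M$ valves at stage $j$ on track $v$. All other arcs carry zero.

Flow is conserved, and the left side of (5.1) is at most $\delta+\gamma(1-\delta)\le\gamma$. □

## 6. THE BOUNDS ARE BEST POSSIBLE

We shall use the following theorem of [3]. Its unweighted form, which we need, is stated as Theorem 5 in GURUSWAMI & LEE [10]; we take the edge size there to be large.

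**THEOREM 6.1** (Dinur, Guruswami, Khot and Regev)
*For each $\delta\in(0,\frac12)$ there is a $k$ such that it is NP-hard to distinguish between $k$-uniform hypergraphs $G$ on $n$ vertices with $\beta(G)\le\delta n$ and those with $\beta(G)\ge(1-\delta)n$.*

**THEOREM 6.2** (Lower bound theorem)
*Fix integers $r,\gamma\ge1$ and a constant $\alpha$ with $1\le\alpha<1+r/\gamma$.*

(i) *There is a valve network with $\nu^*>\alpha\nu$.*

(ii) *It is NP-hard to approximate $\nu$ within the factor $\alpha$ in valve networks.*

PROOF. Fix an integer $q\ge1$ and a rational $\delta\in(0,\frac12)$, to be chosen below. Let $G$ be a hypergraph on $n$ vertices with at least one edge and no empty edge. For $i=1,\dots,q$, let $G_i$ consist of $h^{i-1}r^{q-i}$ disjoint copies of $G$. Let $W_i$ be its number of vertices, and put $\sigma_i=W_1+\dots+W_i$, with $\sigma_0=0$. Then

$$\frac{\beta(G_i)}{W_i}=\frac{\beta(G)}{n},\qquad hW_{i-1}=rW_i\quad(i\ge2),\qquad \frac{\sigma_q}{W_q}=\frac h\gamma\Bigl(1-\bigl(\tfrac rh\bigr)^q\Bigr).\tag{6.1}$$

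Let $N_0$ consist of a source and a sink with no arcs. Put

$$N_i=N_{i-1}[G_i]\qquad(i=1,\dots,q),$$

always with $M=\lceil h\sigma_q/\delta\rceil$. Exactly $h\sigma_i$ arcs enter the sink of $N_i$. Hence $\nu^*(N_i)\le h\sigma_q$, and Lemma 5.1 applies at every step. Define

$$F_1=h(1-\delta)\sigma_q,\qquad F_0=hW_q+r\delta\sigma_q .$$

Summing parts (c) and (b) of the lemma over $i$, we obtain:

(6.2) *For every $G$, $\nu^*(N_q)\ge F_1$.*

(6.3) *If $\beta(G)\le\delta n$, then $\nu(N_q)\ge F_1$.*

In the other direction we claim:

(6.4) *If $\beta(G)\ge(1-\delta)n$, then $\nu(N_q)\le F_0$.*

We prove by induction that $\nu(N_i)\le hW_i+r\delta\sigma_i$ for $1\le i\le q$. First,

$$\nu(N_{i-1})\le rW_i+r\delta\sigma_{i-1}.$$

This is trivial for $i=1$, and for $i\ge2$ it follows from the induction hypothesis and (6.1). The second term of the maximum in Lemma 5.1(a) is therefore at most

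$$hW_i-r(1-\delta)W_i+rW_i+r\delta\sigma_{i-1}=hW_i+r\delta\sigma_i .$$

The first term, $hW_i$, obeys the same bound. This proves (6.4).

By (6.1), the ratio

$$\frac{F_1}{F_0}=\frac{1-\delta}{W_q/\sigma_q+r\delta/h}$$

does not depend on $G$. It tends to $h/\gamma=1+r/\gamma$ as $q\to\infty$ and $\delta\to0$. Choose $q$ and $\delta$ so that it exceeds $\alpha$.

For (i), let $G$ have one vertex and one edge. Then $\beta(G)=n$, and (6.2) and (6.4) give $\nu^*\ge F_1>\alpha F_0\ge\alpha\nu$.

For (ii), note that $r,\gamma,q,\delta$ are constants. So $N_q$, with its constraints listed explicitly, can be built from $G$ in polynomial time. By (6.3) and (6.4), an $\alpha$-approximation to $\nu(N_q)$ distinguishes the two cases of Theorem 6.1. □

Taking first $\gamma=1$ and then $r=1$, we match the upper bounds of Sections 3 and 4.

**COROLLARY 6.3.** *Let $r,\gamma\ge1$ be integers.*

(i) *Over networks of order $r$ with $\nu>0$, the suprema of $\nu^*/\nu$ and of $\tau/\nu$ both equal $r+1$.*

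(ii) *Over networks of order 1 with $\nu>0$ and all levels at least $\gamma$, the supremum of $\nu^*/\nu$ equals $1+1/\gamma$.*

*In each case, for explicitly listed constraints, the stated factor is achieved in polynomial time, and no smaller constant factor is achievable unless $\mathrm P=\mathrm{NP}$.*

The gap is not caused by fractional vertices of the individual polytopes $Q$. In the flow of Lemma 5.1(c), the vector entering a valve is a convex combination of $0$, the incidence vector of $\{a\}$, and the incidence vector of $B$. All three are feasible. So Theorem 6.2(i) remains true if every $Q$ is replaced by its integer hull.

## 7. AN APPLICATION AND A FURTHER GENERALIZATION

The results apply to small nodes with no submodularity assumption at all.

**THEOREM 7.1** (Arbitrary constraints at small nodes)
*Fix $\Delta\ge3$. Consider networks in which each side either carries an intersecting system, or has at most $\Delta$ arcs and carries an arbitrary system. The supremum of $\nu^*/\nu$ is $\Delta-1$. For explicitly listed constraints there is a polynomial-time $(\Delta-1)$-approximation, and every smaller constant factor is NP-hard. The lower bounds hold for acyclic networks with unit arc capacities whose only other constraints forbid the joint use of certain pairs of arcs with a common head.*

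PROOF. The members of a bad pair intersect and are not nested, so their union has at least three arcs. A system on at most $\Delta$ arcs therefore has order $\Delta-2$, and Theorem 3.2 gives the upper bounds. For the lower bounds apply Theorem 6.2 with $\gamma=1$ and $r=\Delta-2$. Each valve then has $\Delta$ entering arcs, and (5.1) reads $x(a)+x(b)\le1$ for $b\in B$. □

We have weakened the intersecting hypothesis by exempting pairs with a large union. One might instead exempt pairs with a small intersection, but then no constant factor survives. Suppose that only pairs with $|X\cap Y|\ge2$ are required to be good. Given a graph on $n$ vertices, take a unit-capacity arc from $s$ to $t$ for each vertex, and at $s$ give capacity 1 to each pair of adjacent vertices. The hypothesis holds, and the feasible integral flows are the stable sets. By a theorem of ZUCKERMAN [16], it is NP-hard to approximate $\nu$ within $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

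One case remains open. If $r\ge2$ and all levels are at least $\gamma\ge2$, our results place the integrality gap between $1+r/\gamma$ and $r+1$, and we have not determined its exact value.
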